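# On Near-Optimal Coresets for Fair Clustering with Overlapping Groups and Integral Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair clustering, the input points belong to $\ell$ protected groups, and each group must appear in every cluster within prescribed proportions. Overlapping groups cut the input into $\Gamma$ classes of points with identical memberships, and $\Gamma$ can be exponential in $\ell$. The coreset of Bandyapadhyay, Fomin and Simonov and its successors summarize each class separately. The best size obtained this way in $n$-point metrics is $O(\Gamma k\epsilon^{-2}\log n)$. We construct, for fair $k$-median and $k$-means, coresets of size
$$k\Gamma+O\big(k\epsilon^{-2}(\log n+\ell\log^3(k\ell/\epsilon))\big).$$
They have integer weights, serve all fairness parameters at once, and preserve the cost of both integral and fractional assignments without violating any constraint.

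We also prove the lower bound $\Omega(k\Gamma+k\epsilon^{-2}(\log n+\ell))$, for $\Gamma$ up to an exponential in $\ell$. It holds even when the fairness parameters are known in advance. In Euclidean spaces, our algorithm gives a size independent of $n$ and of the dimension.

## 1 Introduction

A clustering algorithm divides a set of points into $k$ clusters, each served by a center. When the points represent people, one may require that protected groups be properly represented in every cluster. Chierichetti et al. [9] formalized this requirement for two disjoint groups. We study the model of Bera et al. [4], called $(\alpha,\beta)$-fair clustering. It has $\ell$ possibly overlapping groups, and group $j$ must make up between a $\beta_j$ and an $\alpha_j$ fraction of each cluster.

Points that belong to exactly the same groups form a *class*, and $\Gamma$ denotes the number of classes. With several sensitive attributes, $\ell$ is the sum of their numbers of values, while $\Gamma$ can be the product.

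A coreset is a small weighted subset on which every choice of centers has nearly the same cost as on the input. Coresets for fair clustering were introduced by Schmidt et al. [21] and extended to overlapping groups by Huang et al. [13]. The main theorem of Bandyapadhyay, Fomin and Simonov [2] gave the first such coresets in general metrics. Later work [6, 14, 20, 19] brought the size needed for a single class down to the optimum.

These bounds pass to fair clustering by building one coreset per class, which multiplies the size by $\Gamma$. The possibility of a size linear in $\ell$ was left open in [2, Section 3.1.2].

### 1.1 Our Results and Contributions

Our first result separates $\Gamma$ from both the accuracy and the size of the metric.

**Theorem 1.1 (Informal).** *Given a constant-factor solution of the unconstrained problem, one can compute in $O(n(k+\ell))$ time, with probability at least $1-1/n$, a coreset for $(\alpha,\beta)$-fair $k$-median or $k$-means of size*
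$$k\Gamma+O\big(k\epsilon^{-2}(\log n+\ell\log^3(k\ell/\epsilon))\big).$$
*It is valid for all $(\alpha,\beta)$, and for integral as well as fractional assignments. In $\mathbb R^d$, with probability $0.99$, the size is $k\Gamma+\tilde O(k\epsilon^{-2}(\ell+\min\{d,\epsilon^{-2}\}))$.*

Here $\tilde O$ hides factors polylogarithmic in $k\ell/\epsilon$. The unconstrained solution can be found in $nk\operatorname{polylog}n$ time [17]. The formal statements are Theorems 4.1 and 5.1.

Each of the three terms in the metric bound is needed.

**Theorem 1.2 (Informal).** *Let $k\ge2$, let $\ell\le\Gamma\le\ell+e^{\ell/40}$, and let $n$ be at least a fixed polynomial in $k\Gamma/\epsilon$. In general metrics, coresets for one fixed pair $(\alpha,\beta)$ require $\Omega(k\Gamma+k\epsilon^{-2}(\log n+\ell))$ points in the worst case.*

The formal statement is Theorem 6.1. In particular, general metrics admit no fair coresets of size polynomial in $k,\ell,\log n$ and $1/\epsilon$. This settles the question from [2] in the negative.

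| | $k$-median | $k$-means |
|---|---|---|
| [2] | $O(\Gamma k^2\epsilon^{-3}\log^2n)$ | $O(\Gamma k^7\epsilon^{-5}\log^7n)$ |
| [20], applied to each class | $O(\Gamma k\epsilon^{-2}\log n)$ | same |
| Theorem 4.1 | $k\Gamma+O(k\epsilon^{-2}\log n)+\tilde O(k\epsilon^{-2}\ell)$ | same |
| Theorem 6.1 | $\Omega(k\Gamma+k\epsilon^{-2}\log n+k\epsilon^{-2}\ell)$ | same |

*Table 1: Sizes of fair coresets in general metrics.*

For example, take $\ell=O(\log n)$, $\Gamma=\sqrt n$ and $\epsilon=n^{-1/5}$. The previous bound is $O(kn^{9/10}\log n)$, and ours is $(1+o(1))k\sqrt n$.

Like the coreset of [2], ours is *universal*: it preserves the cost under every prescription of how many points of each group go to each cluster. Universal coresets can require $(k-1)\Gamma$ points (Observation 6.4), so the coefficient of $k\Gamma$ is essentially exact.

### 1.2 Comparison with Related Work

Braverman et al. [6] removed the dependence on $n$ and $d$ in Euclidean spaces, and Huang et al. [14] improved that bound to $\tilde O(k^2\epsilon^{-2z-2})$ per class. Here $z=1$ for $k$-median and $z=2$ for $k$-means.

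The closest works are two recent papers on capacitated clustering, which is the case of one class. Prabhu, Schwiegelshohn, Shyam and Waingarten [20] obtain the optimal size $O(k\epsilon^{-2}\log n)$ in finite metrics. Prabhu, Schwiegelshohn and Shyam [19] obtain $\tilde O(k\epsilon^{-2}\min\{d,k^{z/2},\epsilon^{-z}\})$ in $\mathbb R^d$. We do not improve the one-class bounds, and for small $\Gamma$ the Euclidean bound from [19] can be smaller than ours.

Both papers analyze the dual of a transportation program. With overlapping groups, the corresponding linear program no longer describes integral clusterings. Consider four points with membership vectors $110$, $011$, $101$ and $000$. Ask for two clusters of size two, each containing one member of every group. Splitting each point evenly is feasible, but no integral solution exists. Our analysis therefore works directly with assignments.

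The coreset of [2] also preserves prescriptions for each of the $\Gamma$ classes, which is more than fairness requires. Our theorem gives that guarantee if the classes are declared to be the groups. By Lemma 6.3, it then costs $\Omega(k\Gamma\epsilon^{-2})$ points.

### 1.3 Other Related Work

We borrow several ideas.

- Preserving mass around an approximate solution goes back to Chen [8] and Cohen-Addad and Li [11]. The algorithm of [19] also uses pairs of points, in a different way.
- Repeated halving is classical in discrepancy theory [15]. Finding two distant colorings by pigeonhole is the method of Beck [3] and Spencer [22].
- Parts of optimal solutions of integer programs are again optimal; see Thomas [23]. Bounding supports by counting subset sums follows Eisenbrand and Shmonin [12].
- The procedure that extends partial labelings in Section 4.3 is due to Alon, Hanneke, Holzman and Moran [1].
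- Applying terminal embeddings to a shrinking support follows Braverman et al. [7].

**Organization.** Section 2 fixes notation, and Section 3 outlines the proofs. Sections 4 and 5 treat general metrics and $\mathbb R^d$. Section 6 contains the lower bounds, and Section 7 lists open questions.

## 2 Preliminaries

The input consists of points $P$ and candidate centers $F$ in a metric space, together with groups $P_1,\dots,P_\ell\subseteq P$, where $\ell\ge1$. Several points may share a location. In the metric version, $n=|P\cup F|$. In the Euclidean version, $F=\mathbb R^d$ and $n=|P|$. For the upper bounds we may assume $P\subseteq F$.

We fix $z\in\{1,2\}$ and $0<\epsilon\le1/2$. The optimal unconstrained cost is $\mathrm{OPT}$.

Put $P_0=P$ and $L=\ell+1$. Let $a_p\in\{0,1\}^L$ record which of $P_0,\dots,P_\ell$ contain $p$. An *assignment* of a weight function $w:P\to\mathbb R_{\ge0}$ is a map $x:P\times[k]\to\mathbb R_{\ge0}$ with $\sum_ix(p,i)=w(p)$. For $C=(c_1,\dots,c_k)\in F^k$, its cost and its *matrix* are
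$$\mathrm{cost}_C(x)=\sum_{p,i}x(p,i)\,d(p,c_i)^z,\qquad M(x)=\sum_{p,i}x(p,i)\,\mathbf e_ia_p^{\top}.$$
Thus $M(x)_{ij}$ is the weight of $P_j$ in cluster $i$, and column $0$ holds the cluster sizes.

Let $\mathrm{wcost}(w,M,C)$ be the least cost of an assignment of $w$ with matrix $M$. Let $\mathrm{icost}(w,M,C)$ be the same minimum over integral assignments. An empty minimum is $\infty$. We identify $P$ with the all-ones weight function.

**Definition 2.1.** A function $w:P\to\mathbb Z_{\ge0}$ is an *integral universal coreset* if, for all $C\in F^k$ and all $M\in\mathbb R^{k\times L}$,
$$\mathrm{icost}(w,M,C)\in(1\pm\epsilon)\,\mathrm{icost}(P,M,C),\qquad \mathrm{wcost}(w,M,C)\in(1\pm\epsilon)\,\mathrm{wcost}(P,M,C).$$
Its *size* is the number of points of positive weight.

An assignment is fair exactly when its matrix satisfies $\beta_jM_{i0}\le M_{ij}\le\alpha_jM_{i0}$ for all $i\in[k]$ and $j\in[\ell]$. Minimizing over such matrices shows that an integral universal coreset preserves the fair cost of every $C$, for every $(\alpha,\beta)$, in both models. Minimizing over column $0$ shows that it is universal in the sense of [2, Section 2].

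The triangle inequality gives, for $z\in\{1,2\}$,
$$d(q,c)^z\le d(p,c)^z+d(p,q)^z+2\sqrt{d(p,q)^z\,d(p,c)^z}.\tag{1}$$

We use a standard form of concentration on the cube with the uniform measure.

**Proposition 2.2.** *Let $\rho\in\mathbb R_{>0}^m$, $r\ge0$ and $\mathcal A,\mathcal B\subseteq\{\pm1\}^m$. If $\sum_{j:s_j\ne s'_j}\rho_j\ge r\|\rho\|_2$ for all $s\in\mathcal A$ and $s'\in\mathcal B$, then $\Pr[\mathcal A]\Pr[\mathcal B]\le e^{-r^2}$.*

*Proof.* Assume $\mathcal A\neq\emptyset$, and let $\mu\|\rho\|_2$ be the expected $\rho$-weighted Hamming distance to $\mathcal A$. The bounded differences inequality [16] gives $\Pr[\mathcal A]\le e^{-2\mu^2}$ and $\Pr[\mathcal B]\le e^{-2\max(r-\mu,0)^2}$. Multiply the two bounds. ∎

Let $N(t)$ be the number of nonnegative integer $k\times L$ matrices with entry sum at most $tL$, and put
$$D=kL\lceil5\log_2L\rceil .$$

**Observation 2.3.** *We have $N(D)<2^D$, and $N(m)\le m^D$ for $m\ge2$.*

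*Proof.* We have $N(t)=\binom{tL+kL}{kL}\le(e(1+t/k))^{kL}$. The number $y=\lceil5\log_2L\rceil$ is at least $5$, so $e(1+Ly)\le e(1+2^{y/5}y)<2^y$. This gives the first claim. The second follows from $e(1+m)\le m^5$. ∎

## 3 Our Techniques

### 3.1 The Coreset Construction

We intersect the classes with the clusters of an unconstrained solution and obtain at most $k\Gamma$ *cells*. Weight moves only within a cell, so the set of feasible matrices never changes. Each round pairs up points within cells and moves weight across the pairs in random directions. In effect, one random half of the paired weight is replaced by the opposite half.

Fix $C$ and $M$. The optimal costs of the two halves have the same distribution, however complicated the integer program is. Both are concentrated, so they are close. The errors of different classes are thus controlled together, and no class needs an accurate coreset of its own.

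A union bound over all matrices would introduce a term $k\ell\log n$. Two lemmas avoid it.

- Outside a few points, every optimal assignment can be taken to follow one of few global labelings. These labelings replace dual solutions.
- For a fixed labeling, the two halves have slightly different matrices. The difference can be removed exactly, and in integers, by letting a small amount of weight disobey the labeling.

### 3.2 The Lower Bounds

To force $k\Gamma$ points, we use many *keys* whose membership vectors form an error-correcting code. Each key has a center that saves a constant fraction of the local cost. A linear identity, valid in every fair cluster, shows that the saving disappears without that key, whatever weights the other points receive. The term $k\ell\epsilon^{-2}$ comes from a separate discrepancy argument.

## 4 Coreset Construction in General Metrics

Let $A$ be a set of at most $k$ points of $P$ with $\Pi:=\sum_{p\in P}d(p,A)^z\le\nu\cdot\mathrm{OPT}$, for a constant $\nu\ge1$. The goal of this section is the next theorem.

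**Theorem 4.1.** *Given $A$ and $\lambda\in(0,1)$, an $O(n(k+\ell))$ time algorithm computes, with probability at least $1-\lambda$, an integral universal coreset of size*
$$k\Gamma+O\big(\epsilon^{-2}(k\log n+k\ell\log^3(k\ell/\epsilon)+\log(1/\lambda))\big).$$

Assign every point to a nearest member of $A$. A *cell* is a nonempty intersection of one of the resulting clusters with a class. The *excess* $E$ of a weight function is its size minus the number of cells.

The algorithm has a parameter $m_0\ge100$. It starts with $w\equiv1$ and repeats the following round while $E>5m_0$.

**Random Transfer.**

1. In each cell, pair up the points of positive weight, leaving at most one unpaired.
2. Give each point the score $w(p)d(p,A)^z$. Select the $m=\lfloor E/4\rfloor$ pairs of least total score, and call them $(p_j^+,p_j^-)$ for $j\in[m]$. Put $\delta_j=\min\{w(p_j^+),w(p_j^-)\}$.
3. For $s\in\{\pm1\}^m$, let $S_s$ be the weight function that puts $\delta_j$ on $p_j^{s_j}$ for each $j$. Draw $s$ uniformly. Replace $w$ by whichever of $w-S_s+S_{-s}$ and $w+S_s-S_{-s}$ has smaller size.

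### 4.1 The Analysis

Weights remain nonnegative integers, and every cell keeps its total weight. Each selected pair loses a point in at least one of the two candidates of Step 3. Since $m\ge E/5$, a round multiplies the excess by at most $9/10$. The output has size at most $k\Gamma+5m_0$.

The cells are found in $O(n(k+\ell))$ time. Cells with at least two remaining points hold at most $2E$ points in total. With linear-time selection, a round takes $O(E)$ time, so all rounds together take $O(n)$ time.

For the error, we study one round in isolation. A *pair system* consists of $m\ge100$ disjoint pairs $(p_j^+,p_j^-)$, each within one class, positive integers $\delta_j$, and a number $u>0$ such that
$$\delta_j\,d(p_j^+,p_j^-)^z\le u\quad\text{for all }j.$$
Call $s$ *$\eta$-good* if the following holds. For every $C\in F^k$ and every assignment $x$ of $S_s$, there is an assignment $y$ of $S_{-s}$, integral if $x$ is, with
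$$M(y)=M(x),\qquad \mathrm{cost}_C(y)+mu\le(1+\eta)\big(\mathrm{cost}_C(x)+mu\big).$$

Each $C$ defines a *rounded table* $\tilde c$ on the paired points. For $p\in\{p_j^+,p_j^-\}$, set $\tilde c(p,i)=\infty$ if $\delta_jd(p,c_i)^z>m^2u$. Otherwise let $\tilde c(p,i)$ be $d(p,c_i)^z$ rounded up to a multiple of $u/(m\delta_j)$.

**Lemma 4.2.** *Let $h\ge D\ln^2m$. If a pair system has at most $e^h$ distinct rounded tables, then a random $s$ is $O(\sqrt{h/m})$-good with probability at least $1-e^{-h}$.*

We first show how such a bound controls the whole algorithm.

**Lemma 4.3.** *Let $h$ be a positive function with $h(m)/m^{3/4}$ nonincreasing for $m\ge100$. Suppose that, in every system of $m$ pairs, a random $s$ is $O(\sqrt{h(m)/m})$-good with probability at least $1-\lambda/m$. If $h(m_0)\le c_0\epsilon^2m_0$ for a small enough constant $c_0>0$, then the output is an integral universal coreset with probability at least $1-\lambda$.*

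*Proof.* If $\Pi=0$, each cell occupies one location and there is no error. Assume $\Pi>0$.

Number the rounds backwards from $t=0$. Round $t$ has $m\ge m_0(10/9)^t$. The goodness parameters of all rounds therefore sum to
$$\bar\eta=O\Big(\sqrt{h(m_0)/m_0}\Big)\sum_{t\ge0}(9/10)^{t/8}\le\frac{\epsilon}{10\nu}.$$
Also, the sum of $2\lambda/m$ over all rounds is at most $20\lambda/m_0\le\lambda$.

We show by induction that $w$ is an integral universal coreset after every round, provided $s$ and $-s$ are good in each round. At the start of a round, the total score is
$$\Phi=\min_M\mathrm{icost}(w,M,A)\le2\Pi,$$
by the induction hypothesis. Step 1 forms at least $E/2\ge2m$ pairs, so each selected pair has score at most $\Phi/m$. Its two points share a nearest member of $A$. Hence $\delta_jd(p_j^+,p_j^-)^z\le2\Phi/m$, and we have a pair system with $u=4\Pi/m$.

Up to the sign of $s$, the round replaces $w^0+S_s$ by $w^0+S_{-s}$, where $w^0$ is nonnegative and integral. Every assignment of $w^0+S_s$ is the sum of an assignment of $w^0$ and one of $S_s$. Both can be taken integral if the original is. Goodness lets us exchange the second summand. The same holds in the opposite direction.

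So, for each $M$, $C$ and each of the two models, the optimal cost plus $4\Pi$ changes by a factor of at most $1+\eta$ either way. In particular, finiteness is preserved. If $Y_0<\infty$ is the cost on $P$ and $Y$ is the current cost, then $Y_0\ge\mathrm{OPT}\ge\Pi/\nu$ and
$$|Y-Y_0|\le(e^{\bar\eta}-1)(Y_0+4\Pi)\le10\nu\bar\eta\,Y_0\le\epsilon Y_0.\qquad∎$$

*Proof of Theorem 4.1.* There are at most $n^k$ rounded tables. By Lemma 4.2, Lemma 4.3 applies with $h(m)=D\ln^2m+k\ln n+\ln(1/\lambda)$. Treating the three terms separately, we can take
$$m_0=O\big(\epsilon^{-2}(D\log^2(D/\epsilon)+k\log n+\log(1/\lambda))\big).$$
Substituting the value of $D$ gives the theorem. ∎

### 4.2 Proof of Lemma 4.2

We need two lemmas, proved in Sections 4.3 and 4.4. A *labeling* of a set is a map from it to $[k]$. An assignment *splits* a point if it sends positive weight from that point to at least two clusters. For a table $c$, write $c(x)=\sum x(p,i)c(p,i)$, with $0\cdot\infty=0$.

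**Lemma 4.4.** *Let $V\subseteq P$ have $2m$ points, where $m\ge D$, and let $c:V\times[k]\to[0,\infty]$. There is a family $\mathcal F_c$ of $\exp(O(D\log^2m))$ labelings of $V$ with the following property. For every assignment $x$ supported on $V$ with $c(x)<\infty$, there are an assignment $x'$ and a labeling $\tau\in\mathcal F_c$ such that:*

*(a) $x'$ has the same weights and matrix as $x$, is integral if $x$ is, and satisfies $c(x')\le c(x)$;*

*(b) $x'$ splits fewer than $D$ points;*

*(c) $x'$ sends the whole weight of each unsplit point $p$ to $\tau(p)$.*

**Lemma 4.5.** *Let $m\ge D$, $H\ge D\ln m$ and $|J|\le m$. For $j\in J$, let $v_j=(\mathbf e_{i_j}-\mathbf e_{i'_j})a_j^\top$ with $i_j,i'_j\in[k]$ and $a_j\in\{0,1\}^L$. Let $\delta_j\in\mathbb Z_{>0}$, $\gamma_j\in\mathbb R$ and $\rho_j>0$. With probability at least $1-2e^{-H}$ over $s\in\{\pm1\}^J$, there are integers $0\le t_j\le\delta_j$ such that:*

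*(i) $\sum_js_jt_jv_j=0$;*

*(ii) $\big|\sum_js_jt_j\gamma_j\big|\le\frac2m\sum_j\delta_j|\gamma_j|$;*

*(iii) $\sum_j(1-t_j/\delta_j)\rho_j\le7\sqrt H\,\|\rho\|_2$.*

**Relocation.** To *relocate* pair $j$ in an assignment of $S_s$ is to move its weight from $p_j^{s_j}$ to $p_j^{-s_j}$, keeping each unit in its cluster. This preserves the matrix. By (1) and Cauchy–Schwarz, relocating $t$ pairs in an assignment of cost at most $X$ adds at most
$$tu+2\sqrt{tuX}.\tag{2}$$
Relocating all pairs shows that every $s$ is $2$-good. We may thus assume $h\le m$, which implies $m\ge D$. Put $\eta=\sqrt{h/m}$.

**The Random Events.** Let $V$ be the set of paired points. A *scenario* consists of a rounded table $\tilde c$, a labeling $\tau\in\mathcal F_{\tilde c}$, and a set $R\subseteq[m]$ with $|R|\le2D$. There are $\exp(O(h))$ scenarios. Choose $H=O(h)$ with $H\ge h$, so that the number of scenarios times $(m+2)e^{-H}$ is at most $e^{-h}$.

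For a scenario, define
$$\pi_j^\pm=\tilde c\big(p_j^\pm,\tau(p_j^\pm)\big),\qquad g_j=\delta_j\max\{\pi_j^+,\pi_j^-\}.$$
Sort $[m]\setminus R$ by nonincreasing $g_j$. Cut the list into consecutive blocks of length $q=\lceil8H\rceil$, the last possibly shorter. Let $J$ be the union of all blocks but the first. None of this depends on $s$.

Call $j$ *exposed* if $\delta_j\pi_j^{s_j}=g_j$. Indices are exposed independently, each with probability at least $1/2$. We require two events.

- **(E1)** Every block of length $q$ has at least $q/4$ exposed indices.
- **(E2)** If $g_j<\infty$ for all $j\in J$, the conclusion of Lemma 4.5 holds for
$$v_j=\big(\mathbf e_{\tau(p_j^+)}-\mathbf e_{\tau(p_j^-)}\big)a_{p_j^+}^\top,\qquad\gamma_j=\pi_j^+-\pi_j^-,\qquad\rho_j=u+2\sqrt{ug_j}.$$

By Hoeffding's inequality, (E1) fails with probability at most $me^{-q/8}\le me^{-H}$. Hence, with probability at least $1-e^{-h}$, both events hold for all scenarios. Fix such an $s$.

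**Preparing the Assignment.** Take any $C$ and any assignment $x$ of $S_s$, and let $X=\mathrm{cost}_C(x)$. If $X>m^2u$, relocating all pairs adds at most $3X/\sqrt m$ by (2), and we are done. Assume $X\le m^2u$, and let $\tilde c$ be the rounded table of $C$.

Apply Lemma 4.4 to $x$ with the exact table $d(p,c_i)^z$. Set aside the fewer than $D$ split points. Every remaining point contributes at most $X\le m^2u$ to the cost, so it uses a finite entry of $\tilde c$. Rounding adds at most $u/m$ to its contribution.

Now apply Lemma 4.4 to the remaining part with the table $\tilde c$, and let $\tau$ be the resulting labeling. Let $R$ index the points split in either application. Joining the two parts gives an assignment $x'$ of $S_s$ with $M(x')=M(x)$, integral if $x$ is. For $j\notin R$, it sends $p_j^{s_j}$ entirely to $\tau(p_j^{s_j})$. With $X'=X+u$, we have
$$\mathrm{cost}_C(x')\le X',\qquad\sum_{j\notin R}\delta_j\pi_j^{s_j}\le X'.$$

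Consider the scenario $(\tilde c,\tau,R)$. The sum of $g_j$ over a block other than the first is at most $q$ times the smallest value in the preceding block. By (E1), this is at most four times the sum over the exposed indices of that preceding block. Therefore
$$\sum_{j\in J}g_j\le4X'.\tag{3}$$
In particular, these values are finite, and (E2) supplies integers $t_j$.

**The New Assignment.** Relocate all pairs in $x'$. Then, for each $j\in J$, redirect $t_j$ units of $p_j^{-s_j}$ from cluster $\tau(p_j^{s_j})$ to cluster $\tau(p_j^{-s_j})$. Call the result $y$. It is an assignment of $S_{-s}$, integral if $x$ is. By (i),
$$M(y)-M(x')=-\sum_{j\in J}s_jt_jv_j=0.$$

The increase in cost from $x'$ to $y$ has three parts.

1. There are at most $2D+q=O(h)$ pairs outside $J$. By (2), they add $O(hu+\sqrt{huX'})$.
2. For $j\in J$, a unit that is not redirected adds at most $\rho_j/\delta_j$, by (1). By (iii) and (3), these units add at most
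$$7\sqrt H\,\|\rho\|_2\le7\sqrt H\big(u\sqrt m+4\sqrt{uX'}\big).$$
3. A redirected unit adds at most $\pi_j^{-s_j}-\pi_j^{s_j}+u/(m\delta_j)=-s_j\gamma_j+u/(m\delta_j)$. Since $\delta_j|\gamma_j|\le g_j$, (ii) and (3) bound the total by $8X'/m+u$.

Finally, $u\le hu\le u\sqrt{hm}=\eta mu$. Also $\sqrt{huX'}=\eta\sqrt{muX'}\le\eta(mu+X')$ and $1/m\le\eta$. Thus $\mathrm{cost}_C(y)\le X+O(\eta)(X+mu)$. ∎

### 4.3 Proof of Lemma 4.4

We consider only assignments that use finite entries of $c$, and view a labeling of $V'\subseteq V$ as an integral assignment of unit weights on $V'$. Order assignments by $c$-cost, breaking ties lexicographically. This total order $\prec$ is invariant under translation and positive scaling.

Call a labeling of $V'$ *minimal* if it is the $\prec$-least labeling of $V'$ with its matrix. Distinct minimal labelings of $V'$ have distinct matrices. By Observation 2.3,
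$$\text{a set of at most $D$ points has fewer than $2^D$ minimal labelings.}\tag{4}$$

Let $x'$ be the $\prec$-least assignment with the weights and matrix of $x$, taken among integral assignments if $x$ is integral. It exists because the candidates form a finite set or a polytope. This gives (a).

Suppose a labeling $\sigma$ of $V'$ satisfies $x'(p,\sigma(p))>0$ for all $p\in V'$. Then $\sigma$ is minimal. Otherwise, some $\sigma'\prec\sigma$ has the same matrix, and $x'+\theta(\sigma'-\sigma)$ is a candidate preceding $x'$. Here $\theta=1$ in the integral case, and $\theta>0$ is small otherwise. The same exchange shows that restrictions of minimal labelings are minimal.

If $x'$ split $D$ points, these would have at least $2^D$ minimal labelings, contrary to (4). This gives (b).

The labeling that $x'$ induces on its unsplit points of positive weight is minimal. For (c), it suffices to find a small family of labelings of $V$ that extends every minimal labeling. We use the procedure of [1].

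Let $\Omega=V\times[k]$. Encode a minimal labeling $\sigma$ as the partial function $f(p,i)=\mathbb 1[\sigma(p)=i]$, undefined when $p$ is outside the domain of $\sigma$. A class of partial functions *shatters* $\Omega'\subseteq\Omega$ if every map $\Omega'\to\{0,1\}$ is the restriction of a member defined on all of $\Omega'$. Let $\mathrm{sh}(\mathcal H)$ count the sets shattered by $\mathcal H$.

By (4) and closure under restriction, the class of all encodings shatters no set of $D$ elements. It thus shatters at most $|\Omega|^D$ sets.

For a class $\mathcal H$ and $\omega\in\Omega$, let $\mathcal H_b$ consist of the members with value $b$ at $\omega$. A set shattered by $\mathcal H_0$ or $\mathcal H_1$ avoids $\omega$ and is shattered by $\mathcal H$. If both shatter it, then $\mathcal H$ also shatters its union with $\{\omega\}$. So
$$\mathrm{sh}(\mathcal H)\ge\mathrm{sh}(\mathcal H_0)+\mathrm{sh}(\mathcal H_1).$$

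To extend an encoding $f$, start with the class $\mathcal H$ of all encodings and scan $\Omega$ in a fixed order. At $\omega$, let $b$ maximize $\mathrm{sh}(\mathcal H_b)$, preferring $0$ in a tie.

- If $f(\omega)=1-b$, output $1-b$, record $\omega$, and replace $\mathcal H$ by $\mathcal H_{1-b}$.
- Otherwise, output $b$ and leave $\mathcal H$ unchanged.

The output extends $f$ and is determined by the recorded set. Each record at least halves $\mathrm{sh}(\mathcal H)$. This number stays positive, because $f$ remains in $\mathcal H$ and so the empty set is shattered. There are therefore at most $D\log_2|\Omega|$ records. As $k\le m$, the number of possible outputs is at most $(|\Omega|+1)^{D\log_2|\Omega|}=\exp(O(D\log^2m))$.

For each output, let $\tau(p)$ be the least $i$ with value $1$ at $(p,i)$, or $1$ if there is none. These labelings form $\mathcal F_c$. ∎

### 4.4 Proof of Lemma 4.5

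Assume $J\ne\emptyset$, and number it so that $\delta_1\ge\delta_2\ge\cdots$. After a fixed translation, the subset sums of any $t$ of the $v_j$ are nonnegative integer matrices with entry sum at most $tL$. So there are at most $N(t)$ such sums, and equally many signed sums.

**Most Indices Are Reversible.** Call $j$ *reversible* for $s$ if
$$-s_jv_j=\sum_{f\in Z}s_fv_f\quad\text{for some }Z\subseteq\{1,\dots,j-1\}.$$
Let $X_j=\sum_{f\le j}s_fv_f$, and let $\Sigma_j$ be the set of its values over all sign vectors.

We recover $s$ backwards from $X_{|J|}$. Given $X_j$, the previous sum is $X_j-v_j$ or $X_j+v_j$. If only one of these lies in $\Sigma_{j-1}$, then $s_j$ is determined. Otherwise we read one bit of advice.

In the latter case, $X_{j-1}+2s_jv_j\in\Sigma_{j-1}$. Every element of $\Sigma_{j-1}$ has the form $X_{j-1}-2\sum_{f\in Z}s_fv_f$, so $j$ is reversible. Hence a vector with at least $3H$ irreversible indices is determined by $X_{|J|}$ and $\lfloor|J|-3H\rfloor$ bits.

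Since $N(m)\le m^D\le e^H$, such vectors have total probability at most $e^H2^{-3H}\le e^{-H}$.

**A Fingerprint.** Scan the reversible indices in increasing order. Add $j$ to a set $B=B(s)$ whenever $v_j$ is not a $\{0,\pm1\}$-combination of the matrices already chosen. The chosen matrices have distinct subset sums: in a nontrivial relation, the last one would be such a combination of earlier ones. By Observation 2.3, $|B|<D$.

Given $B$, let $G$ be the set of all $j\in J$ that have a representation
$$v_j=\sum_{b\in B}\mu_{jb}v_b,\qquad\mu_{jb}\in\{0,\pm1\},\qquad\mu_{jb}=0\text{ for }b>j.$$
Fix one such representation for each $j\in G$, depending only on $B$ and $j$. All reversible indices lie in $G$.

Put $\delta'_j=\delta_j-\lfloor\delta_j/m\rfloor$ and $\Delta=\sum_j\delta_j|\gamma_j|$, and define
$$\xi_b(s)=\sum_{j\in G}s_j\delta'_j\mu_{jb}\quad(b\in B),\qquad\xi_0(s)=\sum_{j\in G}s_j\delta'_j\gamma_j.$$
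The ordering of the weights gives $|\xi_b|\le m\delta_b$. Clearly $|\xi_0|\le\Delta$.

The *fingerprint* of $s$ consists of $B$, the integers $\lfloor m^2\xi_b/\delta_b\rfloor$ for $b\in B$, and $\lfloor m\xi_0/\Delta\rfloor$. The last entry is omitted if $\Delta=0$. The number of fingerprints is at most $m^D(2m^3+1)^D\le m^{5D}\le e^{5H}$.

**A Nearly Opposite Partner.** A *partner* of $s$ is a vector $s'$ with the same fingerprint and
$$\sum_{j:s'_j=s_j}\rho_j\le4\sqrt H\,\|\rho\|_2.$$
Let $\mathcal A$ be the set of vectors with a given fingerprint and no partner. Proposition 2.2, applied to $\mathcal A$ and $-\mathcal A$, gives $\Pr[\mathcal A]\le e^{-8H}$. Summing over fingerprints, $s$ has no partner with probability at most $e^{-3H}$.

So, with probability at least $1-2e^{-H}$, the vector $s$ has fewer than $3H$ irreversible indices and has a partner $s'$.

**Exact Cancellation.** Let $I=\{j\in G:s'_j\ne s_j\}$. Then
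$$\sum_{j\in I}s_j\delta'_jv_j=\sum_{b\in B}r_bv_b,\qquad r_b=\sum_{j\in I}s_j\delta'_j\mu_{jb}=\frac{\xi_b(s)-\xi_b(s')}2.$$
Each $r_b$ is an integer, and equality of fingerprints gives $|r_b|\le\delta_b/m^2$.

For each $b\in B$ there is a set $Z_b\subseteq\{1,\dots,b\}$ with
$$-r_bv_b=|r_b|\sum_{f\in Z_b}s_fv_f.$$
Depending on the sign of $r_bs_b$, it is $\{b\}$ or a set witnessing that $b$ is reversible.

Put $y_f=\sum_{b:f\in Z_b}|r_b|$. Only indices $b\ge f$ contribute, so $y_f\le D\delta_f/m^2\le\delta_f/m$. As $y_f$ is an integer, $y_f\le\lfloor\delta_f/m\rfloor$. Therefore
$$t_j=\delta'_j\,\mathbb 1[j\in I]+y_j$$
is an integer in $[0,\delta_j]$, and (i) holds by construction.

For (ii),
$$\Big|\sum_js_jt_j\gamma_j\Big|\le\frac{|\xi_0(s)-\xi_0(s')|}2+\sum_jy_j|\gamma_j|\le\frac{2\Delta}m.$$

For (iii), note that $1-t_j/\delta_j\le1/m$ on $I$, and that $|J\setminus G|<3H$. By Cauchy–Schwarz,
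$$\sum_j\Big(1-\frac{t_j}{\delta_j}\Big)\rho_j\le\frac1m\sum_j\rho_j+\sum_{j\notin G}\rho_j+\sum_{j:s'_j=s_j}\rho_j\le\big(1+\sqrt{3H}+4\sqrt H\big)\|\rho\|_2.$$
The last factor is at most $7\sqrt H$. ∎

## 5 Coreset Construction in $\mathbb R^d$

The same algorithm works in Euclidean spaces with a different value of $m_0$.

**Theorem 5.1.** *In $\mathbb R^d$, given $A$ and $\lambda\in(0,1)$, an $O(n(kd+\ell))$ time algorithm computes, with probability at least $1-\lambda$, an integral universal coreset of size*
$$k\Gamma+\tilde O\big(k\epsilon^{-2}(\ell+\min\{d,\epsilon^{-2}\})\big)+O\big(\epsilon^{-2}\log(1/\lambda)\big).$$

**Proposition 5.2 (Narayanan and Nelson [18]).** *For a finite $V\subset\mathbb R^d$ with $|V|\ge2$ and $0<\theta<1/2$, there is a map $\phi:\mathbb R^d\to\mathbb R^{O(\theta^{-2}\log|V|)}$ such that $\|p-c\|\le\|\phi(p)-\phi(c)\|\le(1+\theta)\|p-c\|$ for all $p\in V$ and $c\in\mathbb R^d$.*

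*Proof of Theorem 5.1.* Lemmas 4.2 and 4.3 do not require $F$ to be finite. In a pair system, column $i$ of the rounded table is determined by which of the balls
$$\{c:\delta_j\|p_j^\pm-c\|^z\le tu/m\},\qquad j\in[m],\quad t=0,\dots,m^3,$$
contain $c_i$. The lifting $c\mapsto(c,\|c\|^2)$ turns these $O(m^4)$ balls into halfspaces in $\mathbb R^{d+1}$, which have $m^{O(d)}$ membership patterns. So there are $m^{O(kd)}$ rounded tables. Lemma 4.3 applies with
$$h(m)=D\ln^2m+kd\ln m+\ln(1/\lambda),$$
which gives the claimed size when $d\le\epsilon^{-2}$.

For larger $d$, put $\theta=(k\ln^2m/m)^{1/4}$ and
$$h(m)=D\ln^2m+\sqrt{km}\,\ln m+\ln(1/\lambda).$$
Then $\theta\le\sqrt{h(m)/m}$. If $\theta\ge1/2$, it suffices that every $s$ is $2$-good.

Otherwise, apply Proposition 5.2 to the $2m$ paired points. Their images form a pair system with $4u$ in place of $u$. It lies in a dimension $d'$ with $kd'\ln m=O(\sqrt{km}\ln m)$. By the count above and Lemma 4.2, a random $s$ is $O(\sqrt{h(m)/m})$-good for the images with probability at least $1-\lambda/m$.

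The embedding changes the cost of every assignment of the paired points by a factor of at most $(1+\theta)^2$. So such an $s$ is $O(\sqrt{h(m)/m})$-good for the original system too. Lemma 4.3 now applies with
$$m_0=O\big(\epsilon^{-2}D\log^2(D/\epsilon)+k\epsilon^{-4}\log^2(k/\epsilon)+\epsilon^{-2}\log(1/\lambda)\big).$$
The embedding is used only in the analysis. ∎

## 6 Lower Bounds

Fix $(\alpha,\beta)$. A *fair coreset* is a function $w:P\to\mathbb R_{\ge0}$ whose optimal fair cost is within $1\pm\epsilon$ of that of $P$, for every $C\in F^k$. The proofs below apply to fractional assignments with real weights, and to integral assignments with integer weights.

**Theorem 6.1.** *There is a constant $c$ with the following property. Let $k\ge2$, $\epsilon\le1/100$, $\ell\le\Gamma\le\ell+e^{\ell/40}$ and $n\ge(k\Gamma/\epsilon)^c$. Then there is a metric instance with $|P\cup F|\le n$, at most $\ell$ groups, at most $\Gamma$ classes and $\alpha=\beta$, on which every fair coreset has size*
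$$\Omega\big(k\Gamma+k\epsilon^{-2}(\ell+\log n)\big).$$

Let $K=\lfloor k/2\rfloor$. We combine three bounds, keeping the assumptions $k\ge2$ and $\epsilon\le1/100$.

**Lemma 6.2.** *For integers $r,N$ with $2\le N\le e^{r/18}$, there is an instance with $2r$ groups, $N+2r$ classes and $|P\cup F|=O(kNr)$ on which every fair coreset has at least $KN/2$ points.*

**Lemma 6.3.** *There is an instance with $\ell$ disjoint groups covering $P$ and $|P\cup F|=k\ell\epsilon^{-O(1)}$ on which every fair coreset has $\Omega(k\ell\epsilon^{-2})$ points.*

**Proposition 6.4 (Cohen-Addad et al. [10, Theorem 1]).** *If $n\ge\epsilon^{-5}$ and $\log k=O(\log n)$, there is an $n$-point metric instance on which every $\epsilon$-coreset for the unconstrained problem has $\Omega(k\epsilon^{-2}\log n)$ points.*

*Proof of Theorem 6.1.* Unconstrained clustering is fair clustering with the single group $P$ and $\alpha=\beta=1$. Use Lemma 6.2 with $r=\lfloor\ell/2\rfloor$ and $N=\Gamma-\ell$ whenever $N\ge2$. In that case $\ell\ge28$, so $r/18\ge\ell/40$. Since $k\Gamma\le kN+k\ell\epsilon^{-2}$, the largest of the available bounds has the claimed order. ∎

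In both constructions we specify the *costs* $d(\cdot,\cdot)^z$. The specified values form a metric, and so do their square roots. A query with fewer than $k$ centers is padded by repetition. This is harmless because a union of fair clusters is fair.

### 6.1 Proof of Lemma 6.2

Note that $r\ge13$. Choose a set $Q\subseteq\{\pm1\}^r$ of size $N$ that contains $\pm\mathbf 1$ and satisfies $\langle q,q'\rangle\le r/3$ for distinct members. A greedy choice works: by Hoeffding's inequality, each member excludes at most an $e^{-r/18}$ fraction of the cube.

**The Instance.** The groups are $G_{t,b}$ for $t\in[r]$ and $b=\pm1$. All entries of $\alpha$ and $\beta$ equal $1/(r+1)$. There are two kinds of points.

- A *key* $q\in Q$ belongs to the $r$ groups $G_{t,-q_t}$.
- A *$(t,b)$-filler* belongs only to $G_{t,b}$.

A *bundle* for $q$ consists of a key $q$ and one $(t,q_t)$-filler for each $t$. It has $r+1$ points and one member of every group, so it is fair.

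A *gadget* contains one bundle for each $q\in Q$. The $2r$ fillers of the bundles for $\pm\mathbf 1$ are *special* and have their own locations. All other points lie at a location $o$. The candidate centers are $o$ and a new location $c_q$ for each $q\in Q$.

A special filler has cost $4$ to $o$. The special $(t,q_t)$-filler has cost $3$ to $c_q$. Any other two distinct locations of the gadget have cost $6$. The instance consists of $K$ gadgets, with cost $1000r$ between locations in different gadgets.

**Two Queries.** Let $C_0$ consist of two copies of $o$ in each gadget. Sending every point to its nearest center is fair, so the fair cost of $P$ for $C_0$ is $Y=8rK$.

Suppose $w$ has fewer than $KN/2$ points. Then at least half of the gadgets miss some key $q$. In each of them, replace one copy of $o$ by $c_q$. Call the resulting query $C_1$.

In such a gadget, $P$ can send the key $q$ and the special $(t,q_t)$-fillers to $c_q$, and everything else to $o$. Both clusters are fair, and together they cost $6+3r+4r\le7.5r$. Hence the fair cost of $P$ for $C_1$ is at most $\frac{31}{32}Y$.

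**An Identity.** Consider any fair cluster, of total weight $W$ and key weight $\kappa$. Summing the group constraints gives $r\kappa+(W-\kappa)=2rW/(r+1)$, so $\kappa=W/(r+1)$. Every group therefore has weight $\kappa$. It follows that the weight of $(t,b)$-fillers equals the weight of keys $q'$ with $q'_t=b$.

Fix a missing key $q$, and define $\psi$ on the points of all gadgets by
$$\psi\big((t,b)\text{-filler}\big)=\begin{cases}1&b=q_t,\\-2&b\ne q_t,\end{cases}\qquad\psi(\text{key }q')=\frac{r-3\langle q,q'\rangle}2.$$
The values of $\psi$ sum to zero over every bundle. By the previous paragraph, their weighted sum is zero over every fair cluster.

Let $o$ and $c_q$ be the centers in the gadget that misses $q$. Every point $p$ other than the missing key satisfies
$$d(p,o)^z\le1.001\,d(p,c_q)^z+\psi(p).$$
For special fillers of this gadget, this follows from $4=3+1=6-2$. Its other points have cost $0$ to $o$, cost $6$ to $c_q$, and $\psi\ge-2$. Points of other gadgets have cost $1000r$ to both centers, and $\psi\ge-r$.

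So moving a fair cluster of $w$ from $c_q$ to $o$ multiplies its cost by at most $1.001$. Doing this in all modified gadgets turns a fair assignment for $C_1$ into one for $C_0$. If $w$ were a fair coreset, we would get
$$0.99\,Y\le1.001\cdot1.01\cdot\tfrac{31}{32}\,Y<0.98\,Y,$$
a contradiction. ∎

### 6.2 Proof of Lemma 6.3

Let $t=\lfloor(52\epsilon)^{-2}\rfloor$. Take a multiset $\mathcal X\subseteq\{\pm1\}^t$ of size $t^{O(1)}$, closed under negation, whose uniform distribution has unbiased, four-wise independent coordinates.

**The Instance.** There are $K$ gadgets with $t$ locations each. Every location holds one point of each group, so $|P|=n_0:=Kt\ell$. All entries of $\alpha$ and $\beta$ equal $1/\ell$.

For each gadget $g$ and each distinct $\chi\in\mathcal X$, there is a center $c_{g,\chi}$. It has cost $1$ to the locations $y$ of gadget $g$ with $\chi_y=1$. There is one further center $o$. All other costs between distinct locations are $2$.

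Let $w$ be a fair coreset of total weight $W$. Let $w_{g,j}\in\mathbb R^t$ list the weights of group $j$ in gadget $g$. Fix $\chi$, and put $f_{g,j}=\langle w_{g,j}-\mathbf 1,\chi\rangle$.

**Three Queries.** The single center $o$ gives $|W-n_0|\le\epsilon n_0$.

Next choose signs $\sigma_g$ and open the centers $c_{g,-\sigma_g\chi}$. A point at location $y$ of gadget $g$ pays at least $(3+\sigma_g\chi_y)/2$. On $P$ this is attained by making each gadget a cluster, at total cost at most $2n_0$. Hence
$$\tfrac32(W-n_0)+\tfrac12\sum_g\sigma_g\sum_jf_{g,j}\le2\epsilon n_0.$$
Maximizing over the signs gives
$$\sum_g\Big|\sum_jf_{g,j}\Big|\le7\epsilon n_0.\tag{5}$$

Finally, open both $c_{g,\chi}$ and $c_{g,-\chi}$ in every gadget. Each point has exactly one center at cost $1$, and the fair cost of $P$ is $n_0$. An optimal fair assignment of $w$ thus sends weight at most $(1+\epsilon)n_0-W\le2\epsilon n_0$ to centers at cost $2$.

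In this assignment, all groups have a common weight $\theta_g^\pm$ at $c_{g,\pm\chi}$. Put $\theta_g=\theta_g^+-\theta_g^--\langle\mathbf 1,\chi\rangle$. Compared with the nearest-center assignment, each displaced unit leaves one cluster and enters another. So
$$\sum_{g,j}|f_{g,j}-\theta_g|\le4\epsilon n_0.\tag{6}$$
From (5) and (6) we get $\ell\sum_g|\theta_g|\le11\epsilon n_0$. Using (6) again, $\sum_{g,j}|f_{g,j}|\le15\epsilon n_0$.

**Averaging.** We use Berger's fourth moment argument [5]. For $v\in\mathbb R^t$ and uniform $\chi\in\mathcal X$, we have $\mathbb E\langle v,\chi\rangle^2=\|v\|_2^2$ and $\mathbb E\langle v,\chi\rangle^4\le3\|v\|_2^4$. Hölder's inequality gives
$$\mathbb E|\langle v,\chi\rangle|\ge\|v\|_2/\sqrt3\ge\|v\|_1/\sqrt{3t}.$$
Averaging the previous bound over $\chi$ yields
$$\sum_{p\in P}|w(p)-1|\le15\sqrt{3t}\,\epsilon n_0\le n_0/2.$$
So $w$ keeps at least $n_0/2=\Omega(k\ell\epsilon^{-2})$ points. ∎

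### 6.3 The Leading Constant

**Observation 6.5.** *For $k\ge2$ and any $\Gamma$ distinct membership vectors, there is an instance on the real line on which either condition of Definition 2.1 forces $(k-1)\Gamma$ points.*

*Proof.* Put one point of each class at each of $k-1$ locations, and place $c_1,\dots,c_{k-1}$ at these locations. Given a point $p$, place $c_k$ at its location. Send $p$ to $c_k$, and every other point to the center among the first $k-1$ at its own location. This assignment has cost zero.

The coreset must realize the same matrix at cost zero. Row $k$ then expresses $a_p$ as a convex combination of membership vectors of coreset points at that location. Since $a_p$ is a vertex of the cube, the coreset contains $p$. ∎

## 7 Conclusions and Open Questions

In general metrics, and in the parameter range of Theorem 6.1, the optimal size of a fair coreset is $k\Gamma+k\epsilon^{-2}(\log n+\ell)$, up to constants and a polylogarithmic factor on the last term. The same bounds hold for integral and fractional assignments.

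We do not know whether that factor is necessary, or whether it separates the two models. In high-dimensional Euclidean spaces, it remains open whether our additive term $k\epsilon^{-4}$ can be replaced by the optimal one-class bounds of [19] while keeping the guarantee for integral assignments.
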